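# CAT: Centroid-And-Test exploration for logistic bandits with logarithmic dependence on the parameter norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies logistic bandits whose parameter has a large norm $S$. Known polynomial-time algorithms pay, in their frequentist regret, a constant $\kappa$ of order $e^{S}$, a power of $S$, or a power of the number of arms. Some arm sets force such a price, so a general algorithm must adapt to the geometry. We propose Centroid-And-Test (CAT), which estimates the parameter by the centroid of a tempered posterior and then tests whether a better arm is being missed. CAT runs in time polynomial in $\log S$. On every finite arm set in dimension $d$, its regret over $T$ rounds is at most $\tilde O(d^2)$ times the minimax regret of that set, plus $\tilde O(d\sqrt T)$. On adversarial arm sets that are symmetric or star-shaped, it attains the variance-sensitive rate with no $\kappa$ in any term. Under preference feedback no geometric condition is needed: the regret is $O(d\sqrt T\log(ST))$ for arbitrary adversarial finite arm sets.

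## 1 Introduction

A bandit learner repeatedly selects an arm and sees the outcome of that arm only. It must balance playing arms that look good against learning about the others. When arms are feature vectors $x\in\mathbb R^d$ and outcomes are binary, the standard model is the logistic bandit. The success probability is $\sigma(x^\top\theta^\star)$, where $\sigma$ is the sigmoid, $\|x\|\le1$ and $\|\theta^\star\|\le S$. Applied to differences of features, the same model describes pairwise preferences.

The sigmoid is almost flat far from the origin. Its inverse slope $\kappa=\max_{x,\theta}1/\dot\sigma(x^\top\theta)$ can be of order $e^S$, and the literature has dealt with this in three ways.

The first is optimism. Filippi et al. (2010) obtained regret $\tilde O(\kappa d\sqrt T)$, and Faury et al. (2020) moved $\kappa$ to an additive term. Abeille et al. (2021) found the optimal leading term and removed $\kappa$ for particular arm sets such as the unit ball, keeping factors polynomial in $S$. Lee et al. (2024) removed the polynomial factors but kept an additive $\kappa d^2$. Recent refinements (Bae & Lee, 2026; Perneczky et al., 2026) concern the leading term.

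The second is Bayesian. Dong & Van Roy (2018) conjectured that the slope does not affect the Bayesian regret of Thompson sampling. Dong et al. (2019) and Gouverneur et al. (2024) gave such bounds under alignment conditions between arms and parameters. Dong et al. also showed that some arm sets admit no slope-free bound at all.

The third is reduction to regression. SquareCB (Foster & Rakhlin, 2020), combined with improper logistic regression (Foster et al., 2018; Di Gennaro et al., 2026), has regret logarithmic in $S$. It pays $\sqrt K$ for $K$ arms.

This leaves the following question. *Can a polynomial-time algorithm have frequentist regret that is logarithmic in $S$, free of $\kappa$ and free of $K$, whenever the arm sets make this possible?* We answer it positively.

The **first contribution** is an algorithm that competes with the minimax regret of every finite arm set, up to a factor polynomial in $d$ and $\log(ST)$ and an additive $\tilde O(d\sqrt T)$ (Theorem 3.2). A second version handles arm sets chosen by an adversary (Theorem 3.3).

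The **second contribution** is a sharp rate for symmetric or star-shaped arm sets (Theorem 3.5). Up to logarithms, it is the bound of Lee et al. (2024) with $\kappa$ replaced by 1.

The **last contribution** concerns preference feedback. We show that every sequence of finite arm sets admits regret $O(d\sqrt T\log(ST))$ (Theorem 3.6). This includes the sets on which binary rewards force regret polynomial in $S$.

**Related work.** The decision-estimation coefficient (Foster et al., 2021, 2023) characterizes minimax regret up to an estimation cost. Our inequality (4) is a bound on this coefficient, and Lemma A.5 follows the change-of-measure idea of their lower bounds. Their general algorithms solve a minimax problem over all models, which is not convex here. What we add is a polynomial-time approximate solution for every arm set, and explicit solutions in two settings. Rajaraman et al. (2024) characterize the initial cost of nonlinear bandits on the unit ball.

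Bounds for linear dueling bandits contain $\kappa$ as a factor (Saha, 2021; Bengs et al., 2022) or in a lower-order term (Di et al., 2025), or else contain $\sqrt K$ (Saha & Krishnamurthy, 2022). Xie et al. (2024) asked whether the exponential dependence can be avoided. Chen et al. (2025) obtained sample complexity polynomial in the reward range for i.i.d. contexts. To our knowledge, Theorem 3.6 is the first bound that is both logarithmic in $S$ and independent of $K$.

Several of our tools are borrowed. The Hellinger analysis of tempered posteriors follows Zhang (2006). Centroids of log-concave densities are used by Bertsimas & Vempala (2004) and Paes Leme et al. (2022). Gap-weighted optimal designs appear in Foster et al. (2021) and Zhu et al. (2022). Lemma A.1 adapts the reweighting method of Clarkson (1995) and Brönnimann & Goodrich (1995). The weights of Lemma A.7 are online Lewis weights (Braverman et al., 2020; Woodruff & Yasuda, 2023).

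**Notation.** Let $\sigma(u)=1/(1+e^{-u})$, $\dot\sigma=\sigma(1-\sigma)$ and $\mathrm{cl}(u)=\min\{1,|u|\}$. The set $\Theta$ is the centered Euclidean ball of radius $S$. Throughout, $S\ge1$, $T\ge2$, $\delta\in(0,1/2]$, and
$$L=\log(2ST/\delta),\qquad \mathcal E=12dL,\qquad \epsilon_k=2^{-k}.$$
For finitely supported weights $w\ge0$, write $w[f]=\sum_u w(u)f(u)$ and $|w|=w[1]$. The point mass at $u$ is $\mathbf 1_u$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $L$.

## 2 Centroid-and-test exploration for logistic bandits

**Logistic bandit:** Each round $t\le T$ proceeds as follows.

- The learner receives an arm set $\mathcal X_t$, which may depend on the past.
- It chooses a distribution $p_t$ and draws a decision $u_t\sim p_t$, with feature $z_t=z(u_t)$.
- It observes $y_t\sim\mathrm{Ber}(\sigma(z_t^\top\theta^\star))$.

With *reward feedback*, a decision is an arm $x$ and $z(x)=x$. We set
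$$\mu_\theta(x)=\sigma(x^\top\theta),\qquad \mu^\star_\theta=\max_{x\in\mathcal X_t}\mu_\theta(x),\qquad \Delta_\theta(x)=\mu_\theta^\star-\mu_\theta(x).$$
With *preference feedback*, a decision is a pair of arms $(a,b)$, possibly equal, and $z(a,b)=a-b$. If $a^\star$ maximizes $a^\top\theta$ over $\mathcal X_t$, we set
$$\Delta_\theta(a,b)=\tfrac12\mathrm{cl}\big(\theta^\top(a^\star-a)\big)+\tfrac12\mathrm{cl}\big(\theta^\top(a^\star-b)\big).\tag{1}$$
In both cases $\Delta_\theta\in[0,1]$, and the cumulative regret is $\mathrm{Reg}_T=\sum_{t\le T}\Delta_{\theta^\star}(u_t)$.

**Tempered posterior and its centroid:** Let $P_\theta(y\mid z)$ be the likelihood, and define the log-concave density
$$\pi_t(\theta)\propto\mathbb 1\{\theta\in\Theta\}\prod_{s<t}P_\theta(y_s\mid z_s)^{1/2}.$$
The estimate $\hat\theta_t\in\Theta$ is the average of $N_0=\lceil100d(1+\log(6T/\delta))^2\rceil$ independent points of $\Theta$. Each is sampled within total variation $\delta/(6TN_0)$ of $\pi_t$.

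Errors are measured in squared Hellinger distance,
$$h(u,v)=1-\sqrt{\sigma(u)\sigma(v)}-\sqrt{\sigma(-u)\sigma(-v)}.$$
Within a round we drop the index $t$ and write
$$h_\theta(u)=h\big(z(u)^\top\theta,\ z(u)^\top\hat\theta\big),\qquad\hat\Delta=\Delta_{\hat\theta}.$$
The *greedy arm* $a_0$ maximizes $x^\top\hat\theta$. The greedy decision $u_0$ is $a_0$ or $(a_0,a_0)$, according to the feedback. Weights with $|w|\le\gamma$ define the distribution
$$p_{w,\gamma}=w/\gamma+(1-|w|/\gamma)\,\mathbf 1_{u_0}.\tag{2}$$

**Tests:** Consider reward feedback. Greedy play reveals when $\hat\theta$ overestimates the greedy arm, but it may never reveal an underestimated arm. For $\epsilon\in(0,1]$, we call $w$ an *$\epsilon$-test* if
$$w[h_\theta]\ge1\quad\text{for every }\theta\in\Theta\text{ with }\mu^\star_\theta\ge\mu^\star_{\hat\theta}+\epsilon.\tag{3}$$
Its cost is $\mathrm{cost}_\epsilon(w)=|w|+w[\hat\Delta]/\epsilon$.

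The function $\theta\mapsto w[h_\theta]$ is not convex. However, the sublevel sets of each term $\theta\mapsto h_\theta(x)$ are slabs. Lemma A.1 uses this to find a nearly cheapest test through convex feasibility problems.

**Presentation of CAT-I:** The first algorithm is for a fixed arm set. It runs tests of increasing accuracy, and mixes in the distribution learned in the previous phase.

> **Algorithm 1 (CAT-I).** Let $\bar q_0$ be any distribution on the arms. For $k=1,2,\dots$, repeat the following round until $W_k$, the sum of $1/B_t$ over the rounds of phase $k$, is at least $8\mathcal E$.
> 1. Compute $\hat\theta_t$ and an $\epsilon_k$-test $w_t$ by Lemma A.1.
> 2. Set $B_t=\max\{\mathrm{cost}_{\epsilon_k}(w_t),\epsilon_k^{-2}\}$ and $q_t=p_{w_t,B_t}$.
> 3. Play from $p_t=(q_t+\bar q_{k-1})/2$.
>
> At the end of the phase, set $\bar q_k=W_k^{-1}\sum_{t\text{ in phase }k}q_t/B_t$.

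**Presentation of CAT-II:** When arm sets change, each round needs its own guarantee. A *design of cost $D$* assigns to every $\gamma\ge16dL$ a distribution $p$ such that
$$p[\Delta_\theta]\lesssim \frac D\gamma+\gamma\,p[h_\theta]+\frac1T\qquad\text{for all }\theta\in\Theta.\tag{4}$$
Lemmas A.2, A.3 and A.4 construct designs for our three settings.

> **Algorithm 2 (CAT-II).** At each round $t$:
> 1. Compute $\hat\theta_t$ and a design for $(\mathcal X_t,\hat\theta_t)$, of cost $D_t$.
> 2. Set $\gamma_t=16dL+\big(\sum_{s\le t}D_s/\mathcal E\big)^{1/2}$.
> 3. Play from the distribution $p_t$ that the design assigns to $\gamma_t$.

## 3 Main results

All results use the following assumption. Proofs are in Appendix A.

**Assumption 3.1.** The parameter $\theta^\star$ lies in $\Theta$ and all arms have norm at most 1. Unless stated otherwise, each $\mathcal X_t$ is a list of at most $K$ arms.

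In each theorem, the expected running time is polynomial in $d$, $K$, $T$, $\log(S/\delta)$ and the input length (Appendix C).

### 3.1 Arbitrary arm sets

Let $\mathfrak M(\mathcal X,n)=\inf\sup_{\theta^\star\in\Theta}\mathbb E\,\mathrm{Reg}_n$ be the minimax regret of the fixed arm set $\mathcal X$ under reward feedback. The infimum is over all algorithms. They may be tailored to $(\mathcal X,S,n)$ and may use unlimited computation.

**Theorem 3.2.** *Suppose $\mathcal X_t=\mathcal X$ for all $t$. With probability at least $1-\delta$, CAT-I satisfies*
$$\mathrm{Reg}_T\lesssim L^4\Big(d^2\,\mathfrak M\big(\mathcal X,\lceil T/d^2\rceil\big)+d\sqrt T\Big).$$

Up to logarithms and the additive term, CAT-I needs only $d^2$ times more rounds than the best possible algorithm to reach the same average regret.

For changing arm sets, define $\Gamma(\mathcal X)=1+\sup_{n\ge1}\mathfrak M(\mathcal X,n)/\sqrt n$.

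**Theorem 3.3.** *With probability at least $1-\delta$, CAT-II with the design of Lemma A.2 satisfies*
$$\mathrm{Reg}_T\lesssim dL^2\Big(\sum_{t\le T}\Gamma(\mathcal X_t)^2\Big)^{1/2}.$$

Neither algorithm is given $\mathfrak M$ or $\Gamma$. Suppose each arm set, taken alone, admits regret $\mathrm{poly}(d,\log S)\sqrt n$. Then CAT-II attains such a bound, up to powers of $L$, on any adversarial sequence of these sets. This answers the question of the introduction.

The dependence on the geometry cannot be dropped, as in Dong et al. (2019). Take $d=3$, $K\ge4$, $S=K^3$, $\phi_i=2\pi i/K$, and
$$x_i=(\cos\phi_i,\sin\phi_i,1)/\sqrt2,\qquad\theta_i=S(\cos\phi_i,\sin\phi_i,-1)/\sqrt2 .$$
Under $\theta_i$, arm $i$ has mean $1/2$ and every other arm has mean at most $e^{-4K}$. For uniform $i$, any learner misses arm $i$ during $n\le K/2$ rounds with probability at least $1/2-ne^{-4K}$. Hence $\mathfrak M(\mathcal X,n)\gtrsim\min\{n,S^{1/3}\}$.

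### 3.2 Symmetric and star-shaped arm sets

**Assumption 3.4.** Each $\mathcal X_t$ is a union of at most $K$ pieces, each of which is a pair $\{x,-x\}$ or a segment $[0,x]$.

The next result also covers any set lying between such a union and its convex hull, since the optimal value is the same. An example is a polytope that contains the origin and is given by its vertices.

**Theorem 3.5.** *Let Assumption 3.4 hold and set $V_T=\sum_{t\le T}\dot\sigma\big(\max_{x\in\mathcal X_t}x^\top\theta^\star\big)$. With probability at least $1-\delta$, CAT-II with the design of Lemma A.3 satisfies*
$$\mathrm{Reg}_T\lesssim dL\sqrt{V_T}+d^2L^2.$$

The leading term matches, up to the factor $L$, the lower bound of Abeille et al. (2021) for the sphere.

### 3.3 Preference feedback

**Theorem 3.6.** *Under preference feedback, with probability at least $1-\delta$, CAT-II with the design of Lemma A.4 satisfies*
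$$\mathrm{Reg}_T\lesssim d\sqrt T\,\log(2ST/\delta).$$

We have $\sigma(u)-\frac12\le\mathrm{cl}(u)$, so the same bound holds for the classical dueling regret in winning probabilities (Yue et al., 2012). If the clipping in (1) is removed, the bound is multiplied by at most $2S$. The unclipped regret is necessarily at least linear in $S$, as the first round with arms $\pm e_1$ and $\theta^\star=\pm Se_1$ shows.

The proof sorts the arms by estimated utility. If a low-ranked arm is in fact the best, the true utility must climb back somewhere along this order. Lemma A.7 shows that comparisons between neighbors, of total weight $O(d\log(2S))$, detect every such climb.

**Comparison table.** Logarithmic factors, including $\log S$, are omitted.

| Method | Feedback | Arm sets | Regret |
|---|---|---|---|
| Lee et al. (2024) | reward | arbitrary | $d\sqrt{V_T}+\kappa d^2$ |
| SquareCB with logistic regression | reward | $K$ arms | $\sqrt{KdT}$ |
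| **Theorem 3.2** | reward | finite, fixed | $d^2\mathfrak M(\mathcal X,\lceil T/d^2\rceil)+d\sqrt T$ |
| **Theorem 3.3** | reward | finite | $d\,(\sum_t\Gamma(\mathcal X_t)^2)^{1/2}$ |
| **Theorem 3.5** | reward | Assumption 3.4 | $d\sqrt{V_T}+d^2$ |
| Di et al. (2025) | preference | arbitrary | $\mathrm{poly}(S)\,d\sqrt T$ plus a term in $\kappa$ |
| Saha & Krishnamurthy (2022) with logistic regression | preference | $K$ arms | $\sqrt{KdT}$ |
| **Theorem 3.6** | preference | finite | $d\sqrt T$ |

## 4 Conclusion and perspectives

We have shown that, up to factors polynomial in $d$ and $\log(ST)$, a large parameter norm costs an efficient learner only what the geometry of the arms forces on every learner. Under preference feedback, the geometry forces no more than a logarithm.

Three limitations remain. We do not know whether the factor $d^2$ in Theorem 3.2 is necessary for polynomial-time algorithms. Our algorithms read the arms as a list rather than through an optimization oracle. Finally, the centroid is computed by log-concave sampling over the whole history, which takes polynomial time but is not cheap.

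## A Proof of the regret bounds

We first derive the theorems, and then prove the lemmas that they use. Let $H_t=p_t[h_{\theta^\star}]$, computed with the estimate $\hat\theta_t$. By Lemma B.1, with probability at least $1-\delta$,
$$\sum_{t\le T}H_t\le\mathcal E\qquad\text{and}\qquad\mathrm{Reg}_T\le2\sum_{t\le T}p_t[\Delta_{\theta^\star}]+L.\tag{5}$$
We work on this event. For a given arm set, put $F(n)=\mathfrak M(\mathcal X,n)+\sqrt n$. This function is nondecreasing, since regret increments are nonnegative.

Under reward feedback, Lemma B.2(b) gives for any distribution $q$
$$q[\Delta_\theta]\le(\mu^\star_\theta-\mu^\star_{\hat\theta})+q[\hat\Delta]+\sqrt{2q[h_\theta]}.\tag{6}$$

### A.1 Proof of Theorem 3.2

Let $r_k=\bar q_k[\Delta_{\theta^\star}]$, so that $r_0\le1$.

1. **One round.** Fix a round $t$ of phase $k$ and let $G=\mu^\star_{\theta^\star}-\mu^\star_{\hat\theta_t}$. Both $q_t[h_{\theta^\star}]$ and $\bar q_{k-1}[h_{\theta^\star}]$ are at most $2H_t$. Since $\mu^\star_{\hat\theta_t}\ge\bar q_{k-1}[\mu_{\hat\theta_t}]$, Lemma B.2(b) gives $G\le r_{k-1}+2\sqrt{H_t}$.

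   If $G\ge\epsilon_k$, then (3) gives $2B_tH_t\ge1$. Hence in all cases
   $$G\le\epsilon_k+r_{k-1}\min\{1,2B_tH_t\}+2\sqrt{H_t}.$$
   The definition of the cost gives $q_t[\hat\Delta]\le\epsilon_k$. By (6),
   $$q_t[\Delta_{\theta^\star}]\le2\epsilon_k+r_{k-1}\min\{1,2B_tH_t\}+4\sqrt{H_t}.\tag{7}$$

2. **One phase.** Since $B_t\ge\epsilon_k^{-2}$, we have $4\sqrt{H_t}\le4\epsilon_k+\epsilon_kB_tH_t$. Average (7) over a completed phase with weights $1/(B_tW_k)$. Using $W_k\ge8\mathcal E$ and (5),
   $$r_k\le6\epsilon_k+(2r_{k-1}+\epsilon_k)/8\le7\epsilon_k+r_{k-1}/4.$$
   By induction $r_k\le14\epsilon_k$. Then (7) gives $p_t[\Delta_{\theta^\star}]\le29\epsilon_k+2\sqrt{H_t}$ in every round of phase $k$, whether or not the phase is completed.

3. **Length of a phase.** Let $T_k$ be the number of rounds in phase $k$. Set $m=\lceil T/d^2\rceil$ and $n=\lceil14F(m)/\epsilon_k\rceil$.

   If $n>m$, then $\epsilon_k<14F(m)/m$, so $T_k\epsilon_k\le14d^2F(m)$.

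   If $n\le m$, then $F(n)\le n\epsilon_k/14$, which also implies $\epsilon_k^{-2}\le n$. Lemma A.1 gives $B_t\lesssim dnL^2$ throughout the phase. So $T_k\le(8\mathcal E+1)\max_tB_t\lesssim d^2L^3n$.

   In both cases $T_k\epsilon_k\lesssim d^2L^3F(m)$.

4. **Conclusion.** A completed phase $k$ lasts at least $4^k$ rounds, so there are $O(L)$ phases. Also $\sum_t\sqrt{H_t}\le\sqrt{T\mathcal E}$. Therefore
   $$\mathrm{Reg}_T\lesssim d^2L^4F(m)+\sqrt{dLT}.$$
   If $T\ge d^2$, then $d^2\sqrt m\le2d\sqrt T$ and the theorem follows. Otherwise $\mathrm{Reg}_T\le T\le d\sqrt T$. ∎

### A.2 Proof of Theorems 3.3, 3.5 and 3.6

1. **A common bound.** Let $\Phi=\sum_t(D_t/\gamma_t+\gamma_tH_t+1/T)$. We have $\sum_tD_t/(\sum_{s\le t}D_s)^{1/2}\le2(\sum_tD_t)^{1/2}$ and $\sum_t\gamma_tH_t\le\gamma_T\mathcal E$. With (4) and (5), this gives
   $$\mathrm{Reg}_T\lesssim\Phi+L,\qquad\Phi\lesssim\Big(dL\sum_tD_t\Big)^{1/2}+d^2L^2.\tag{8}$$
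   Since $\mathrm{Reg}_T\le T$, the term $d^2L^2$ in the regret can be replaced by $\min\{T,d^2L^2\}\le dL\sqrt T$.

2. **Theorem 3.3.** The claim is trivial if some $\Gamma(\mathcal X_t)$ exceeds $T$. Otherwise Lemma A.2 gives $D_t\lesssim dL^3\Gamma(\mathcal X_t)^2$. Apply step 1 and use $\Gamma\ge1$.

3. **Theorem 3.6.** Lemma A.4 gives $D_t=dL$. Apply step 1.

4. **Theorem 3.5.** Lemma A.3 gives $D_t=dL\hat\ell_t$ and $\sum_t\hat\ell_t\le\sum_t\ell^\star_t+O(\Phi)$, where $\hat\ell_t=1-\mu^\star_{\hat\theta_t}$ and $\ell_t^\star=1-\mu^\star_{\theta^\star}$. The optimal logit is nonnegative, so $\sum_t\ell_t^\star\le2V_T$. By (8),
   $$\Phi\lesssim dL\sqrt{V_T}+dL\sqrt\Phi+d^2L^2.$$
   Solving for $\Phi$ gives the result. ∎

### A.3 Main lemmas

In this subsection, the arm set and the estimate $\hat\theta\in\Theta$ are fixed.

**Lemma A.1 (Computing a test).** *A randomized procedure, whose expected running time is polynomial in $d$, $K$, $1/\epsilon$ and the input length, always returns an $\epsilon$-test $w$. It satisfies $\mathrm{cost}_\epsilon(w)\lesssim dn\log^2(2n)$ for every $n$ with $F(n)\le n\epsilon/14$.*

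*Proof.* If $\mu^\star_{\hat\theta}+\epsilon\ge1$, return $w=0$. Otherwise pick a rational $\tau$ with $\sigma(\tau)-\mu^\star_{\hat\theta}\in[\epsilon/2,\epsilon]$, and set
$$\mathcal B=\{\theta\in\Theta:\max_xx^\top\theta\ge\tau\}.$$
It suffices to ensure $w[h_\theta]\ge1$ on $\mathcal B$. Every $\epsilon/2$-test has this property.

*Constraints.* We try budgets $\beta=2,4,8,\dots$. For a given $\beta$, define $J$ by $2^J=2\beta$ and set $\alpha=1/(4J\beta)$. A *constraint* is a pair $e=(x,j)$ with $1\le j\le J$. Its price is $c_e=2^j(1+\hat\Delta(x)/\epsilon)\ge1$.

By Lemma B.2(a), we can choose a closed interval $I_e$ with rational endpoints such that, for $|u|\le S$,
$$h(u,x^\top\hat\theta)\le2^{-j-1}\ \Longrightarrow\ u\in I_e\ \Longrightarrow\ h(u,x^\top\hat\theta)\le2^{-j}.$$
Let $A_\theta=\{e=(x,j):x^\top\theta\notin I_e\}$ be the set of constraints that $\theta$ violates.

On any $m\ge d$ constraints, $A_\theta$ is determined by the signs of $2m$ affine functions of $\theta$. There are $O(m/d)^d$ such sign patterns, so the family $\{A_\theta\}$ has VC dimension $O(d)$. Let $N\lesssim(d/\alpha)\log(1/\alpha)$ be the sample size given by Lemma B.5.

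*Procedure.* Start from $\omega_e=1$ for all $e$, and repeat the following trial.

1. Set $\nu(e)=\omega_e/(c_e\sum_{e'}\omega_{e'})$. Put the remaining probability on a dummy constraint of price zero that is never violated.
2. Draw a set $\mathcal R$ by sampling $N$ times from $\nu$. If its total price exceeds $4N$, end the trial.
3. Look for $\theta\in\mathcal B$ with $A_\theta\cap\mathcal R=\emptyset$. If there is none, return $w=\sum_{(x,j)\in\mathcal R}2^{j+1}\mathbf 1_x$.
4. If the $\theta$ found has $\nu(A_\theta)\le\alpha$, *update* by multiplying $\omega_e$ by $2^{1/c_e}$ for every $e\in A_\theta$.

After more than $3\log(KJ)/\alpha$ updates, restart with budget $2\beta$. Step 3 consists of at most $K$ problems, one for each inequality $x^\top\theta\ge\tau$. Each asks for the point of minimum norm in a polyhedron.

*Output.* When $w$ is returned, every $\theta\in\mathcal B$ violates some $(x,j)\in\mathcal R$. Then $h_\theta(x)>2^{-j-1}$, so $w[h_\theta]\ge1$. Moreover $\mathrm{cost}_\epsilon(w)\le8N\lesssim d\beta\log^2\beta$.

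*Progress.* Each draw has expected price 1, so step 2 passes with probability at least $3/4$. By Lemma B.5, with probability at least $3/4$ the set $\mathcal R$ meets every $A_\theta$ with $\nu(A_\theta)>\alpha$. Hence each trial returns or updates with probability at least $1/2$.

*No restart once the budget suffices.* If $\mathcal B$ is empty, there are no updates. Otherwise, suppose that some $\epsilon/2$-test $w^\circ$ has $\mathrm{cost}_\epsilon(w^\circ)\le\beta$. Every $h\in[0,1]$ satisfies
$$h\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbb 1\{h>2^{-j}\}.$$
Put $v_{(x,j)}=2^{-j}w^\circ(x)$. Since $|w^\circ|\le\beta$, we get $\sum_{e\in A_\theta}v_e\ge1/2$ for every $\theta\in\mathcal B$. Also $\sum_ev_ec_e\le J\beta$. So the probability vector $q_e\propto v_ec_e$ satisfies $\sum_{e\in A_\theta}q_e/c_e\ge2\alpha$ on $\mathcal B$.

Each update therefore raises $\sum_eq_e\log\omega_e$ by at least $2\alpha\log2$. Since $2^s\le1+s$ on $[0,1]$, it multiplies $\sum_e\omega_e$ by at most $1+\alpha$. After $U$ updates,
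$$2\alpha U\log2\le\log\sum_e\omega_e\le\log(KJ)+\alpha U.$$
This forces $U\le3\log(KJ)/\alpha$, so there is no restart.

*Final budget.* If $F(n)\le n\epsilon/14$, Lemma A.5 gives an $\epsilon/2$-test with $\mathrm{cost}_\epsilon\le\mathrm{cost}_{\epsilon/2}\le1600n$. The final budget is then at most $3200n$, which proves the cost bound.

By Lemma B.2(b), the constant weight $8/\epsilon^2$ is always an $\epsilon/2$-test. So the final budget never exceeds $32K/\epsilon^3$, which proves the time bound. ∎

**Lemma A.2 (Design for arbitrary arm sets).** *Under reward feedback, one can compute a design whose cost satisfies $D\lesssim dL^3\Gamma(\mathcal X)^2$ whenever $\Gamma(\mathcal X)\le T$.*

*Proof.* For $1\le k\le\log_2T$, compute an $\epsilon_k$-test $w_k$ by Lemma A.1. Set
$$D=1+\sum_k\epsilon_k^2\,\mathrm{cost}_{\epsilon_k}(w_k).$$
Since $F(n)\le\Gamma\sqrt n$, that lemma applies with $n=\lceil(14\Gamma/\epsilon_k)^2\rceil$. This gives the bound on $D$.

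Given $\gamma$, let $w=\sum\epsilon_kw_k$, where the sum is over the scales with $\epsilon_k\ge D/\gamma$. Then $|w|\le\gamma$ and $w[\hat\Delta]\le D$. Take $p=p_{w,\gamma}$.

Fix $\theta\in\Theta$ and let $G=\mu_\theta^\star-\mu^\star_{\hat\theta}<1$. If $G>2\max\{D/\gamma,1/T\}$, one of the included scales satisfies $G/2<\epsilon_k\le G$. Then (3) gives $\gamma p[h_\theta]\ge G/2$. So in all cases
$$G\le2D/\gamma+2/T+2\gamma p[h_\theta].$$
Insert this in (6), together with $p[\hat\Delta]\le D/\gamma$ and $\sqrt{2p[h_\theta]}\le1/\gamma+\gamma p[h_\theta]$. This proves (4). ∎

The next two proofs share some notation. Let $g(x)=\hat\theta^\top(a_0-x)\ge0$, and for $\theta\in\Theta$ let $\xi=\theta-\hat\theta$. Given $\gamma\ge16dL$, let $J$ be the largest integer with $2^J\le\min\{\gamma/(8d),T\}$. Then
$$4d\,2^J\le\gamma/2,\qquad2^{-J}\le16d/\gamma+2/T,\qquad J+1\le2L.\tag{9}$$

**Lemma A.3 (Design for symmetric and star-shaped sets).** *Under Assumption 3.4, let $\hat\ell=1-\mu^\star_{\hat\theta}$ and $\ell^\star=1-\mu_\theta^\star$. One can compute a design of cost $D=dL\hat\ell$. Moreover, (4) also holds with $\hat\ell-\ell^\star$ on the left.*

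*Proof.* Let $\mathcal V$ be the finite set of endpoints of the pieces. For every parameter, $\mathcal V$ contains an optimal arm and the optimal logit is nonnegative. Write $\lambda(x)=\sigma(-x^\top\hat\theta)$, so that $\lambda(x)\ge\hat\ell$ for all arms.

*Construction.* Let $w_1$ be the weights of Lemma A.6 for the items $\{x\in\mathcal V:g(x)\le1\}$, with vectors $v(x)=x$.

Next, associate an arm $x'$ with each $x\in\mathcal V$:

- if $x^\top\hat\theta\ge-1$, take $x'=x$;
- otherwise, if $x$ belongs to a pair, take $x'=-x$;
- otherwise $x$ ends a segment, and we take $x'=x/|x^\top\hat\theta|$.

Let $\rho$ be the weights of Lemma B.3 for the arms $x'$, and put $w_2(x')=\rho(x')\hat\ell/\lambda(x')$. Set $w=w_1+w_2$. Then $|w|\le\gamma/2+2d\le\gamma$, and we take $p=p_{w,\gamma}$.

*Detection.* Every arm in the support of $w$ has $x^\top\hat\theta\ge-1$, hence $\dot\sigma(x^\top\hat\theta)\ge\lambda(x)/4$. With $f(x)=\mathrm{cl}(\xi^\top x)^2$, Lemma B.2(c) gives
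$$132\,w[h_\theta]\ge\hat\ell\,\big(w_1[f]+\rho[f]\big).$$
Let $x^\star\in\mathcal V$ be optimal for $\theta$, and set $G=\theta^\top x^\star-\hat\theta^\top a_0=\xi^\top x^\star-g(x^\star)$. If $G\le0$, then $\hat\ell\le\ell^\star$. If $G>0$, then $\hat\ell-\ell^\star\le\hat\ell\,\mathrm{cl}(G)$, because $\log\sigma$ is 1-Lipschitz. For $G>0$ there are two cases.

- If $g(x^\star)\le1$, Lemma A.6 gives $\mathrm{cl}(G)\le2^{-J}+w_1[f]$.
- If $g(x^\star)>1$, then $\xi^\top x^\star>1$. Also $\xi^\top x^\star\ge-\hat\theta^\top x^\star$, since $\theta^\top x^\star\ge0$. In each of the three definitions above, it follows that $|\xi^\top(x^\star)'|\ge1$. Lemma B.3 then gives $\rho[f]\ge1$.

Thus in all cases
$$\hat\ell-\ell^\star\le\hat\ell\,2^{-J}+132\gamma\,p[h_\theta].\tag{10}$$
With (9), this proves the second claim.

*Regret.* When $g(x)\le1$, we have $\lambda(x)-\hat\ell\le\hat\ell(e^{g(x)}-1)\le2\hat\ell g(x)$. Hence
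$$p[\lambda]-\hat\ell\le\hat\ell\,(2w_1[g]+|\rho|)/\gamma\le10dL\hat\ell/\gamma.$$
In particular $p[\lambda]\le2\hat\ell$. By Lemma B.2(b),
$$1-\mu_\theta\le\big(\sqrt\lambda+\sqrt{2h_\theta}\big)^2\le(1+1/\gamma)\lambda+2(1+\gamma)h_\theta.$$
So $p[1-\mu_\theta]-\hat\ell\lesssim D/\gamma+\gamma p[h_\theta]$. Adding (10) gives (4). ∎

**Lemma A.4 (Design for preference feedback).** *For every finite arm set, one can compute a design of cost $D=dL$.*

*Proof.* *Construction.* Set $b_0=a_0$. Given $b_l$, let $b_{l+1}$ minimize $g$ among the arms with $g>g(b_l)+1$, as long as there are any. This produces *leaders* $b_0,\dots,b_m$, and $m\le2S$ because $g\le2S$.

Every arm $a$ has a unique leader $b(a)$ with $0\le g(a)-g(b(a))\le1$. The vectors $x_l=b_{l-1}-b_l$ satisfy $\hat\theta^\top x_l>1$, and so $1/S<\|x_l\|\le2$. We use three sets of weights.

- $w_1$ is on the pairs $(a,a_0)$ with $g(a)\le1$. It is given by Lemma A.6 with $v(a)=a-a_0$.
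- $w_2$ is on the pairs $(a,b(a))$. It is given by Lemma B.3 for all the vectors $a-b(a)$ together.
- $w_3$ is on the pairs $(b_{l-1},b_l)$. It is given by Lemma A.7 for $x_1,\dots,x_m$, and is zero if $m=0$.

We have $|w_1|\le\gamma/2$ and
$$|w_2|+|w_3|\le2d+3d\log(1+8S^2)\le8dL\le\gamma/2.$$
Set $w=w_1+w_2+w_3$ and $p=p_{w,\gamma}$.

The pairs used by $w_1$ and $w_2$ have $|z^\top\hat\theta|\le1$. For them, Lemma B.2(c) gives
$$170\,h_\theta\ge\mathrm{cl}(\xi^\top z)^2.\tag{11}$$

*Detection.* Let $a^\star$ be optimal for $\theta$, and set $G=\theta^\top(a^\star-a_0)\ge0$. We claim that
$$\mathrm{cl}(G)\le2^{-J}+O\big(w[h_\theta]\big).\tag{12}$$
Write $b(a^\star)=b_i$. There are three cases.

- Suppose $i=0$. Since $G=\xi^\top(a^\star-a_0)-g(a^\star)$, Lemma A.6 and (11) give (12).
- Suppose $i\ge1$ and $|\xi^\top(a^\star-b_i)|\ge1/4$. Lemma B.3 and (11) give $w_2[h_\theta]\ge1/2720$.
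- Suppose $i\ge1$ and $|\xi^\top(a^\star-b_i)|<1/4$. Since $\hat\theta^\top(a^\star-b_i)\le0$,
$$\sum_{l\le i}\theta^\top x_l=\theta^\top(a_0-b_i)\le\theta^\top(a^\star-b_i)\le\tfrac14 .$$
By Lemma A.7, the pairs with $\theta^\top x_l\le1/2$ have $w_3$-weight at least $1/8$. Each of them has $\hat\theta^\top x_l>1$, so $h_\theta\ge h(1/2,1)>0$ on it by Lemma B.2(a).

In the last two cases $w[h_\theta]$ is at least an absolute constant, which proves (12).

*Regret.* The greedy pair has regret $\mathrm{cl}(G)$. A pair $(a,a_0)$ used by $w_1$ has regret at most $\mathrm{cl}(G)+g(a)+\mathrm{cl}(\xi^\top(a-a_0))$. Any other pair has regret at most 1. By (11) and Jensen's inequality,
$$p[\Delta_\theta]\le\mathrm{cl}(G)+\frac{w_1[g]+|w_2|+|w_3|}{\gamma}+\sqrt{170\,p[h_\theta]}.$$
The numerator is at most $12dL$, and the square root is at most $7/\gamma+7\gamma p[h_\theta]$. Now (12) and (9) give (4). ∎

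### A.4 Technical lemmas

**Lemma A.5 (Low minimax regret gives a cheap test).** *If $\hat\theta\in\Theta$ and $F(n)\le n\epsilon/7$, there is an $\epsilon$-test of cost at most $1600n$.*

*Proof.* Take an $n$-round algorithm whose expected regret is at most $F(n)$ for every parameter in $\Theta$. Run it under $\hat\theta$, and let $w^\circ(x)$ be the expected number of pulls of $x$. Then $\mathrm{cost}_\epsilon(w^\circ)\le n+F(n)/\epsilon\le2n$. We show that $800w^\circ$ is an $\epsilon$-test.

Suppose instead that some $\theta\in\Theta$ has $\mu^\star_\theta\ge\mu^\star_{\hat\theta}+\epsilon$ and $\eta:=w^\circ[h_\theta]<1/800$. Define
$$\zeta_t=\sqrt{P_\theta(y_t\mid x_t)/P_{\hat\theta}(y_t\mid x_t)}-1.$$
Under $\hat\theta$, given the past and $x_t$, this variable has mean $-h_\theta(x_t)$ and second moment $2h_\theta(x_t)$. Orthogonality of martingale increments and Lemma B.2(b) give
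$$\mathbb E\sum_t\zeta_t^2=2\eta,\qquad\mathbb E\Big|\sum_t\zeta_t\Big|\le\eta+\sqrt{2\eta},\qquad\mathbb E\sum_t|\mu_\theta(x_t)-\mu_{\hat\theta}(x_t)|\le\sqrt{2n\eta}.$$
Let $\mathsf A$ be the event that these three random quantities are at most $1/4$, $1/4$ and $\sqrt n$ respectively. By Markov's inequality, $\mathbb P_{\hat\theta}(\mathsf A)\ge1-12\eta-5\sqrt{2\eta}\ge1/2$.

On $\mathsf A$ every $|\zeta_t|\le1/2$, so $\log(1+\zeta_t)\ge\zeta_t-\zeta_t^2$. The likelihood ratio $\prod_t(1+\zeta_t)^2$ is thus at least $1/e$ on $\mathsf A$, and $\mathbb P_\theta(\mathsf A)\ge1/(2e)$.

On $\mathsf A$, the regret for $\theta$ is at least $n\epsilon-\sqrt n\ge6F(n)$. Its expectation under $\theta$ is therefore at least $3F(n)/e>F(n)$, a contradiction. ∎

**Lemma A.6 (Weights for nearly greedy arms).** *Consider finitely many items with vectors $v(a)\in\mathbb R^d$ and gaps $g(a)\in[0,1]$, and an integer $J\ge0$. One can compute weights with $|w|\le4d\,2^J$ and $w[g]\le2d(J+1)$ that have the following property. For every $\xi$ and every item $a$ with $G:=\xi^\top v(a)-g(a)\ge0$,*
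$$\mathrm{cl}(G)\le2^{-J}+w\big[\mathrm{cl}(\xi^\top v)^2\big].$$

*Proof.* Let $\rho_k$ be given by Lemma B.3 for the items with $g\le2^{-k}$, and set $w=\sum_{k=0}^J2^k\rho_k$. The two size bounds are immediate.

Assume $G>2^{-J}$, and let $k\le J$ be the largest index with $g(a)\le2^{-k}$. If $k<J$, then $(G+g(a))^2\ge4Gg(a)\ge2^{-k}G$. If $k=J$, then $(G+g(a))^2\ge G^2\ge2^{-k}G$. In both cases Lemma B.3 gives
$$2^k\rho_k\big[\mathrm{cl}(\xi^\top v)^2\big]\ge2^k\min\{1,2^{-k}G\}\ge\mathrm{cl}(G).\qquad∎$$

**Lemma A.7 (Weights along a chain).** *Let $x_1,\dots,x_m\in\mathbb R^d$ have norms in $[1/S,2]$. One can compute $\omega_l\in(0,1]$ with $\sum_l\omega_l\le3d\log(1+4Sm)$ that have the following property. If $\theta\in\Theta$ and $\sum_{l\le i}\theta^\top x_l\le1/4$ for some $i\ge1$, then*
$$\sum_{l:\ \theta^\top x_l\le1/2}\omega_l\ge\tfrac18 .$$

*Proof.* Set $M_0=I/(2S)^2$, and recursively
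$$\omega_l=\min\big\{1,(x_l^\top M_{l-1}^{-1}x_l)^{1/2}\big\},\qquad M_l=M_{l-1}+x_lx_l^\top/\omega_l.$$
Note that $\omega_1=1$. For any $\theta\in\mathbb R^d$, write $s_l=\theta^\top x_l$ and $R_l=(\theta^\top M_l\theta)^{1/2}$.

If $\omega_l<1$, Cauchy–Schwarz gives $|s_l|\le\omega_lR_{l-1}$. If $\omega_l=1$, then $|s_l|\le R_l$. So $|s_l|\le\omega_lR_l$ in both cases. It follows that $R_l^2-R_{l-1}^2=s_l^2/\omega_l\le|s_l|R_l$, and hence $R_l-R_{l-1}\le|s_l|$. We have shown
$$|s_l|\le\omega_lR_l,\qquad R_l\le\frac{\|\theta\|}{2S}+\sum_{j\le l}|s_j|.\tag{13}$$

*Total weight.* Applied to unit vectors, (13) bounds the eigenvalues of $M_m$ by $(1/(2S)+2m)^2$. So $\det M_m/\det M_0\le(1+4Sm)^{2d}$. On the other hand,
$$\det M_l/\det M_{l-1}=1+x_l^\top M_{l-1}^{-1}x_l/\omega_l\ge1+\omega_l\ge2^{\omega_l}.$$
Multiplying these inequalities and taking logarithms gives the bound on $\sum_l\omega_l$.

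*Detection.* If $s_1\le1/2$, we are done because $\omega_1=1$. Otherwise $Q=\sum_{l\le i}|s_l|>1/2$, and (13) gives $|s_l|\le2Q\omega_l$ for all $l\le i$. Since $\sum_{l\le i}s_l\le1/4$,
$$2Q\sum_{l\le i:\ s_l<0}\omega_l\ \ge\sum_{l\le i:\ s_l<0}|s_l|\ \ge\ \frac{Q-1/4}{2}\ \ge\ \frac Q4 .$$
Dividing by $2Q$ finishes the proof. ∎

## B Concentration and anti-concentration

**Lemma B.1 (Error of the centroid).** *For any rule that chooses $p_t$, the event (5) has probability at least $1-\delta$.*

*Proof.* Conditional expectations below are taken given everything up to and including the choice of $p_t$.

*Concentration.* Define
$$Z_t=\int\prod_{s\le t}\Big(\frac{P_\theta(y_s\mid z_s)}{P_{\theta^\star}(y_s\mid z_s)}\Big)^{1/2}\pi_1(\theta)\,d\theta,\qquad\bar H_t=\mathbb E_{u\sim p_t}\mathbb E_{\theta\sim\pi_t}\,h\big(z(u)^\top\theta,z(u)^\top\theta^\star\big).$$
The conditional mean of $Z_t/Z_{t-1}$ is $1-\bar H_t$. Hence $Z_t\exp(\sum_{s\le t}\bar H_s)$ is a supermartingale started at 1. With probability at least $1-\delta/3$,
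$$\sum_t\bar H_t\le-\log Z_T+\log(3/\delta).$$
The set $\theta^\star+(\Theta-\theta^\star)/(2ST)$ lies in $\Theta$, has prior mass $(2ST)^{-d}$, and is within distance $1/T$ of $\theta^\star$. Each log-likelihood is 2-Lipschitz in $\theta$. So $-\log Z_T\le d\log(2ST)+1$, and $\sum_t\bar H_t\le3dL$.

*Anti-concentration.* Use affine coordinates in which $\pi_t$ has mean zero and identity covariance. An average of $N_0$ exact samples is log-concave and has mean squared norm $d/N_0$. By Lemma B.4, its norm exceeds $1/10$ with probability at most $\delta/(6T)$. Inexact sampling adds at most $\delta/(6T)$ to this probability.

When $\hat\theta_t$ has norm at most $1/10$, apply Lemma B.4 to the one-dimensional marginals of $\pi_t$. Every halfspace containing $\hat\theta_t$ then has mass at least $1/e-1/10>1/4$. This holds for all $t$ with probability at least $1-\delta/3$.

Now fix $z$ and suppose that $z^\top\hat\theta_t\ge z^\top\theta^\star$, the other case being symmetric. On the halfspace $\{\theta:z^\top\theta\ge z^\top\hat\theta_t\}$, Lemma B.2(a) gives $h(z^\top\theta,z^\top\theta^\star)\ge h(z^\top\hat\theta_t,z^\top\theta^\star)$. So $H_t\le4\bar H_t$, and $\sum_tH_t\le12dL=\mathcal E$.

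*Realized regret.* A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence $\exp\big(\mathrm{Reg}_t-2\sum_{s\le t}p_s[\Delta_{\theta^\star}]\big)$ is a supermartingale. Markov's inequality gives the second part of (5) with probability at least $1-\delta/3$. A union bound over the three events finishes the proof. ∎

### B.1 Auxiliary lemmas

**Lemma B.2 (Hellinger distance).** *For all real $u$ and $v$:*

*(a) $h$ is symmetric, takes values in $[0,1]$, and increases as $u$ moves away from $v$ on either side;*

*(b) $|\sigma(u)-\sigma(v)|$ and $|\sqrt{\sigma(-u)}-\sqrt{\sigma(-v)}|$ are both at most $\sqrt{2h(u,v)}$;*

*(c) $33\,h(u,v)\ge\dot\sigma(v)\,\mathrm{cl}(u-v)^2$.*

*Proof.* Let $\varphi=\arcsin\sqrt\sigma$, which is increasing with values in $(0,\pi/2)$. With $\psi=\varphi(u)-\varphi(v)$, we have $h=1-\cos\psi$. This gives (a).

For (b), note that $|\sigma(u)-\sigma(v)|\le|\sin\psi|\le\sqrt{2h}$. Also, $2h$ is the sum over the two outcomes of the squared differences of root probabilities.

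For (c), use $\varphi'=\sqrt{\dot\sigma}/2$ and $|(\log\dot\sigma)'|\le1$. These give $|\psi|\ge\frac12\sqrt{\dot\sigma(v)/e}\;\mathrm{cl}(u-v)$. Finally, $1-\cos\psi\ge\psi^2/3$ for $|\psi|\le\pi/2$, and $12e<33$. ∎

**Lemma B.3 (Clipped optimal design).** *For any finite family of vectors $v\in\mathbb R^d$, one can compute in polynomial time weights $\rho$ with $|\rho|\le2d$ such that, for all $\xi$,*
$$\rho\big[\mathrm{cl}(\xi^\top v)^2\big]\ge\max_v\mathrm{cl}(\xi^\top v)^2.$$

*Proof.* Work in the span of the family. By Kiefer & Wolfowitz (1960) and Khachiyan (1996), one can compute a distribution $q$ with $v^\top(q[vv^\top])^{-1}v\le2d$ for all $v$.

Take $\rho=2dq$. By Cauchy–Schwarz, $\rho[(\xi^\top v)^2]\ge M:=\max_v(\xi^\top v)^2$. If $M>0$, conclude with the inequality $\min\{1,s\}\ge s\min\{1,M\}/M$, valid for $0\le s\le M$. ∎

**Lemma B.4 (Lovász & Vempala, 2007, Section 5).** *A real log-concave variable with mean 0 and variance 1 has density at most 1, and is nonnegative with probability at least $1/e$. A log-concave vector $X$ satisfies $\mathbb P\big(\|X\|>r(\mathbb E\|X\|^2)^{1/2}\big)\le e^{1-r}$ for all $r>1$.*

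**Lemma B.5 (Blumer et al., 1989).** *Consider a family of subsets of a finite probability space, with VC dimension at most $v\ge1$, and let $\alpha\le1/2$. With probability at least $3/4$, a sample of $O((v/\alpha)\log(1/\alpha))$ independent points meets every member of the family whose probability exceeds $\alpha$.*

## C Computational complexity

We take $S$ and the arms to be rational, and count elementary functions at unit cost. Besides sorting and linear algebra, the algorithms use three routines.

1. **Sampling from $\pi_t$.** The log-density is concave and $T$-Lipschitz on a ball of radius $S$, and it is evaluated in $O(dT)$ operations. Lovász & Vempala (2006) round and sample such a density in time polynomial in $d$, $T$, $\log S$ and the logarithm of the inverse accuracy.
2. **Optimal designs.** Lemmas A.3 and A.4 call Lemma B.3 $O(\log T)$ times per round.
3. **Minimum-norm points.** The problems in Lemma A.1 are convex quadratic programs. The functions $h$ and $\sigma$ are Lipschitz, and each threshold has a factor 2 of slack, so their data can be taken rational of polynomial length. They are then solved exactly in polynomial time (Kozlov et al., 1980).

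Both algorithms call Lemma A.1 only with $\epsilon\ge1/(2T)$. Their expected running time is therefore polynomial in $d$, $K$, $T$, $\log(S/\delta)$ and the input length.
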